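\documentclass[final,5p,times,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\begin{frontmatter}

\title{Nondegenerate Multiplicative Noise Makes the Typical Error of Leaky Adaptive Backstepping Exponentially Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive controllers for stochastic strict-feedback systems often contain a leakage term of size $\sigma$. A quartic Lyapunov function then bounds the error by order $\sigma^{1/4}$ in fourth mean. This paper determines how large the error is at a typical time. The unknown drift has a known growth envelope. The noise vanishes at the origin and, to first order, perturbs every coefficient of the last state equation, with arbitrarily small intensity. The controller is a smooth backstepping law that vanishes at the origin. For small $\sigma$, the outcome depends on the Lyapunov exponent $\Lambda_0$ of the loop with zero estimates. If $\Lambda_0<0$, the state and the estimates tend to zero almost surely. If $\Lambda_0>0$, the state does not tend to zero, the estimates have no limit, and the order $\sigma^{1/4}$ is sharp. Nevertheless, outside an arbitrarily small fraction of time, the norm of the state lies between $e^{-M/\sigma}$ and $e^{-\delta/\sigma}$. For a scalar linear plant the stationary law is found explicitly, and the same controller is shown to leave an offset of order $\sigma^{1/4}$ when the noise is removed.
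\end{abstract}

\end{frontmatter}

\section{Introduction}

Leakage, or $\sigma$-modification, is a standard way to keep adaptive estimates from drifting \cite{IK}. It was combined with backstepping and adaptive bounding in \cite{PI}, and it is widely used in adaptive neural control. Its usual price is a residual error. When the state is small, the controller forgets the gain that made it small. Without leakage, quartic backstepping can regulate stochastic strict-feedback systems almost surely \cite{DKW}. With leakage, the Lyapunov argument gives a residual bound that is at best a power of $\sigma$.

Chen, Gui, Guan, Wang and Zhou \cite{source} make a stronger assertion. All their adaptive laws have leakage, yet their theorem states that the state tends to zero and the estimates converge almost surely, and they report convergence in simulation. Their derivation ends with an inequality of the form $LV\le-\lambda V+K$ with $K>0$, which does not imply these conclusions. This leaves a natural question. \emph{Can noise that vanishes at the origin remove the residual error of a leaky adaptive controller, or come close to doing so?}

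Bursting in adaptive systems has a long history \cite{Anderson,EP,Tsakalis}, including bursting caused by $\sigma$-modification \cite{HC}. Noise-driven adaptation toward a stability boundary is studied in \cite{PP}. In probability theory, homogeneous test functions and moment Lyapunov exponents are established tools near a fixed point \cite{AOP,BS}. The sign of a Lyapunov exponent is known to separate extinction from persistence in many models \cite{Baxendale,BenS}. The closest earlier result is that of Dimentberg \cite{Dimentberg}, who found a product of gamma densities, and the resulting intermittency, for a noisy Lotka--Volterra system. We are not aware of an earlier exponential estimate in the leakage for adaptive control.

The main contributions are as follows.
(i)~Under Assumptions \ref{a1}--\ref{a3}, and for a class of controllers that includes an explicit backstepping design of any order, the typical error is $\exp(-\Theta(1/\sigma))$ whenever $\Lambda_0>0$. The exponent $\Lambda_0$ may be arbitrarily large and the noise arbitrarily weak.
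(ii)~In the same setting, for small $\sigma$ and $\Lambda_0\ne0$, the convergence asserted in \cite{source} holds exactly when $\Lambda_0<0$.
(iii)~A change of variables reduces a scalar loop to Dimentberg's model. This gives the exact limit law of $\sigma\log|x|$.

The main difficulty in (i) is to exclude the behaviour of the noise-free loop, whose estimates can settle on the stability boundary. With noise, a loop with zero Lyapunov exponent is unstable in its positive moments. This forces adaptation near the boundary to occur in rare bursts, and between bursts the leakage carries the estimates off the boundary.

Our design differs from \cite{source} in two respects. The networks are centred so that the control vanishes at the origin, and the unknown terms are dominated without a constant remainder, as in \cite{DKW,LQ}. For first-order plants, the results also cover the centred version of the controller of \cite{source}; see Remark \ref{r2}.

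\section{Problem formulation and preliminaries}

\subsection{Plant dynamics}

Consider the system
\begin{equation}\label{plant}
\dd x_i=\big(g_i(\bar x_i)x_{i+1}+\theta^T\Psi_i(\bar x_i)+f_i(\bar x_i)+\Delta_i(x,t)\big)\dd t+\phi_i^T(\bar x_i)\dd\omega,\qquad 1\le i\le n,
\end{equation}
where $\bar x_i=(x_1,\dots,x_i)$, $x_{n+1}=u$, and $\omega$ is an $r$-dimensional standard Wiener process. The functions $g_i,\phi_i$ are known and smooth, and $g_i$ has no zeros. The vector $\theta$ and the smooth functions $\Psi_i,f_i$ are unknown, with $\Psi_i(0)=0$ and $f_i(0)=0$. The disturbances are measurable in $t$ and locally Lipschitz in $x$, uniformly on bounded time intervals. Put $d_i=\theta^T\Psi_i+f_i+\Delta_i$.

\begin{assumption}\label{a1}
$|\Delta_i(x,t)|\le p_i^*\Phi_i^*(\bar x_i)$, where $\Phi_i^*\ge0$ is smooth and $\Phi_i^*(0)=0$.
\end{assumption}

\begin{assumption}\label{a2}
$\phi_i(0)=0$, and $|d_i|\le p^*\rho_i(\bar x_i)|\bar x_i|$ for known smooth functions $\rho_i\ge1$ and an unknown constant $p^*$.
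\end{assumption}

Let $G_l=(\phi_{1l},\dots,\phi_{nl})^T$ and $B_l=DG_l(0)$. The matrices $B_l$ are lower triangular. Let $e_n$ be the last coordinate vector.

\begin{assumption}\label{a3}
The span of $B_1,\dots,B_r$ contains $e_n\kappa^T$ for every $\kappa\in\R^n$.
\end{assumption}

\begin{remark}
Assumption \ref{a1} is taken from \cite{source}. It gives $\Delta_i=O(|x|^2)$ near the origin, because $\Phi_i^*$ has a minimum there. For $n=1$, Assumption \ref{a3} says that $\phi_1'(0)\ne0$. For general $n$, it holds after independent noises $\epsilon x_j\dd\omega'_j$, $1\le j\le n$, are added to the last equation, for any $\epsilon\ne0$. It does not hold for the second-order example of \cite{source}, which has a single Wiener process.
\end{remark}

\begin{definition}
For a nonnegative process $Y$, put
\[
\av{Y}=\limsup_{T\to\infty}\frac1T\int_0^TY(t)\,\dd t .
\]
A condition inside the brackets stands for its indicator. Thus $\av{|x|>a}$ is the upper long-run fraction of time during which $|x|>a$. We write $m=\min\{|x|,1\}$.
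\end{definition}

\subsection{RBFNN terms}

Let $S_i(\bar x_i)$ be a vector of Gaussian radial basis functions. Since $f_i(0)=0$, we use the centred networks $\hat W_i^T\tilde S_i$, where $\tilde S_i=S_i-S_i(0)$. Noise can drive the state out of a given compact set, so no approximation property will be invoked. The centres and widths are arbitrary, and the networks may also be omitted from the design below.

\subsection{The frozen linear system}

Let $A_0$ be the Jacobian at the origin of the drift in (\ref{plant}), with $u=0$ and $\Delta=0$. Its only nonzero entries above the diagonal are $(A_0)_{i,i+1}=g_i(0)$. For $\kappa\in\R^n$, let $\mathcal L_\kappa$ be the generator and $\lambda(\kappa)$ the top Lyapunov exponent of
\begin{equation}\label{lin}
\dd X=(A_0+e_n\kappa^T)X\,\dd t+\sum_lB_lX\,\dd\omega_l .
\end{equation}
The next lemma uses the test functions of \cite{AOP,BS}. Its first part is in the spirit of \cite{Peres}: a change of gain only reweights the noise paths.

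\begin{lemma}\label{l1}
Under Assumption \ref{a3}, the following statements hold.
\begin{enumerate}
\item[(a)] The function $\lambda$ is real analytic.
\item[(b)] For each $\kappa$ and $\epsilon>0$, there is a smooth $\ell$ on $\R^n\setminus\{0\}$ such that $\ell(ax)=\ell(x)+\log a$ for $a>0$ and $|\mathcal L_\kappa\ell-\lambda(\kappa)|\le\epsilon$.
\item[(c)] If $\lambda(\kappa)=0$, then for every sufficiently small $p>0$ there is a smooth $H>0$ on $\R^n\setminus\{0\}$, homogeneous of degree $p$, such that $\mathcal L_\kappa H\ge|x|^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\kappa$, and let $\Pi_t$ be the fundamental matrix of (\ref{lin}). Both $\Pi_t$ and $\Pi_t^{-1}$ have moments of all orders, locally uniformly in $t$.

The Stratonovich drift matrix $\tilde A=A_0+e_n\kappa^T-\frac12\sum B_l^2$ agrees with $A_0$ above the diagonal, so $(\tilde A,e_n)$ is controllable. The identity $[\tilde A,vb^T]=(\tilde Av)b^T-v(\tilde A^Tb)^T$ and Assumption \ref{a3} show that the $B_l$ and their iterated brackets with $\tilde A$ span all matrices. By H\"ormander's theorem, $X_1$ has a density, jointly continuous in nonzero initial and final points.

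Given $x\ne0$, choose $b$ with $b_n=1$ and $b^Tx\ne0$. By the support theorem, $\exp(\tilde A+Ke_nb^T)x$ is in the support of $\Pi_1x$ for every $K$. Since $e_nb^T$ is a rank-one projection, the direction of this vector tends to $[e_n]$ in projective space as $K\to\infty$. By compactness, the chain $[X_k]$ enters any given neighbourhood of $[e_n]$ in one step with probability bounded below. Continuity of the density now gives Doeblin's condition for two steps.

On continuous functions on projective space, define
\[
(T_{p,\beta}v)([x])=\E\Big[e^{\beta^T\omega(1)-\beta^T\beta/2}\,|\Pi_1x|^p\,v([\Pi_1x])\Big],\qquad |x|=1 .
\]
This family is analytic in $(p,\beta)\in\mathbb C^{1+r}$ in operator norm. By Doeblin's condition, $1$ is an isolated simple eigenvalue of $T_{0,0}$. Near $(0,0)$ it continues to an analytic eigenvalue $e^{\mu(p,\beta)}$, with an eigenfunction $v_{p,\beta}$ close to $1$ \cite{Kato}. Both are real for real arguments.

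By Assumption \ref{a3}, there is a linear map $\kappa'\mapsto\beta$ with $\sum\beta_lB_l=e_n\kappa'^T$. Girsanov's theorem shows that, for small real $p,\kappa'$, the solution with gain $\kappa+\kappa'$ satisfies
\begin{equation}\label{mom}
\tfrac12e^{k\mu(p,\beta)}\le\E|X_k|^p\le2e^{k\mu(p,\beta)},\qquad |X_0|=1,\quad k\in\mathbb N .
\end{equation}
Hence $\mu(0,\beta)=0$, and Jensen's inequality gives
\begin{equation}\label{jen}
p\,\E\log|X_k|\le k\mu(p,\beta)+\log2 .
\end{equation}
Using both signs of $p$, we see that $k^{-1}\E\log|X_k|\to\partial_p\mu(0,\beta)$, uniformly in $|X_0|=1$. This limit is at most the top exponent. Summing (\ref{mom}) over a basis bounds the top exponent by $\mu(p,\beta)/p$ for small $p>0$. Thus $\lambda(\kappa+\kappa')=\partial_p\mu(0,\beta)$, which proves (a).

For (b), take $\ell(x)=k^{-1}\int_0^k\E\log|\Pi_tx|\,\dd t$ with $k$ large. The moment bounds permit differentiation under the expectation, and $\mathcal L_\kappa\ell=k^{-1}\E\log(|\Pi_kx|/|x|)$.

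For (c), inequality (\ref{jen}) gives $\mu(p,0)\ge0$ for small real $p$. Suppose that $\mu(\cdot,0)$ vanishes identically. For small real $q\ne0$, the function $v=v_{\mathrm iq,0}$ is then fixed by $T_{\mathrm iq,0}$. At a unit vector $x$ maximizing $|v|$, this forces
\[
|\Pi_1x|^{\mathrm iq}\,v([\Pi_1x])=v([x])\ne0\quad\text{almost surely}.
\]
So $\Pi_1x$ lies in a set that meets each ray countably, although it has a density. This contradiction and analyticity give $\mu(p,0)>0$ for small $p>0$. Choose $k$ with $e^{k\mu(p,0)}\ge4$, and put $H(x)=\int_0^k\E|\Pi_tx|^p\dd t$. By (\ref{mom}), $\mathcal L_\kappa H=\E|\Pi_kx|^p-|x|^p\ge|x|^p$.
\end{proof}

We also use the following sublevel estimate.

\begin{lemma}[\cite{CCW}]\label{l2}
If $F$ is smooth and $|F^{(j)}|\ge c>0$ on an interval, where $j\ge1$, then the subset on which $|F|\le\nu$ has measure at most $C_j(\nu/c)^{1/j}$.
\end{lemma}

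\section{Adaptive control design and stability analysis}

Let $0<\sigma\le1$, and let $\xi$ collect all the estimates. Write $\mathscr C$ for the class of polynomials in $(\xi,\sigma)$ whose coefficients are smooth functions of $x$. The positive constants $c,C$ may change from line to line, but never depend on $\sigma$ or on the initial condition. The symbol $P$ denotes any bound of the form $C(1+|\xi|)^N$, and $L$ denotes the closed-loop It\^o operator. Initial conditions are deterministic.

\subsection{Backstepping design}

Fix $c_0>0$ and symmetric matrices $\Gamma_i>0$. Step $i$ uses the estimates $\xi_i=(\hat\vartheta_i,\hat W_i)$, where $\hat\vartheta_i$ is scalar.

\medskip\noindent
Step 1: Put $z_1=x_1$, $a_1=0$, $D_1=d_1$ and $\eta_1=\phi_1$. Assumption \ref{a2} provides a known smooth $R_1\ge1$ with $|D_1|+|\eta_1|\le CR_1|z_1|$. For $i=1$, set
\begin{equation}\label{law}
\begin{split}
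\varpi_i&=(R_i^4z_i,\ \tilde S_i),\qquad \dot\xi_i=\Gamma_i(z_i^3\varpi_i-\sigma\xi_i),\\
\alpha_i&=-g_i^{-1}\Big[\big(c_0+\tfrac14+\tfrac34|g_i|^{4/3}\big)z_i+a_i+\xi_i^T\varpi_i\Big].
\end{split}
\end{equation}

\medskip\noindent
Step $i$ $(2\le i\le n)$: Suppose that, for $j<i$, the functions $\alpha_j(\bar x_j,\xi_1,\dots,\xi_j,\sigma)$ belong to $\mathscr C$ and vanish at $x=0$. For $z_i=x_i-\alpha_{i-1}$, It\^o's formula gives
\[
\dd z_i=(g_ix_{i+1}+a_i+D_i)\dd t+\eta_i^T\dd\omega,
\]
where
\begin{gather*}
D_i=d_i-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial x_j}d_j,\qquad
\eta_i=\phi_i-\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial x_j}\phi_j,\\
a_i=-\sum_{j<i}\Big(\frac{\partial\alpha_{i-1}}{\partial x_j}g_jx_{j+1}+\frac{\partial\alpha_{i-1}}{\partial\xi_j}\dot\xi_j\Big)-\frac12\sum_{j,k<i}\frac{\partial^2\alpha_{i-1}}{\partial x_j\partial x_k}\phi_j^T\phi_k .
\end{gather*}
The function $a_i\in\mathscr C$ is known and vanishes at $x=0$. By Hadamard's lemma, $\bar z_i=N_i\bar x_i$, where $N_i$ is unit lower triangular, has entries in $\mathscr C$, and depends on $x$ only through $\bar x_{i-1}$. The same is true of $N_i^{-1}$. Using $|v|\le1+|v|^2$ on each coefficient, we obtain a known $R_i(\bar x_i,\xi_1,\dots,\xi_{i-1},\sigma)\ge1$ in $\mathscr C$ such that
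\begin{equation}\label{R}
|D_i|+|\eta_i|\le CR_i|\bar z_i| .
\end{equation}
Define $\alpha_i$ and $\dot\xi_i$ by (\ref{law}). Then $\alpha_i\in\mathscr C$ vanishes at $x=0$, and the induction continues.

\medskip\noindent
Final step: Set $u=\alpha_n$ and $z_{n+1}=0$. By (\ref{R}) and Young's inequality, for every $b\ge0$ there is a constant $\vartheta^*$ such that
\[
z_i^3D_i+\big(\tfrac32+b\big)z_i^2|\eta_i|^2\le\frac{c_0}{2n}\sum_jz_j^4+\vartheta^*R_i^4z_i^4 .
\]
Also, $g_iz_i^3z_{i+1}\le\frac34|g_i|^{4/3}z_i^4+\frac14z_{i+1}^4$. Put $\xi_i^*=(\vartheta^*,0)$, $\Gamma=\operatorname{diag}(\Gamma_i)$, and
\begin{equation}\label{V}
V=\frac14\sum_iz_i^4+\frac12(\xi-\xi^*)^T\Gamma^{-1}(\xi-\xi^*),\qquad \Xi=\sum_iz_i^2|\eta_i|^2 .
\end{equation}
Summing over the steps yields
\begin{equation}\label{LV}
LV\le-\frac{c_0}2\sum_iz_i^4-b\,\Xi-\sigma(\xi-\xi^*)^T\xi .
\end{equation}
The analysis uses only the following properties of this design.

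\begin{definition}\label{adm}
A controller $u(x,\xi,\sigma)$ with adaptive law $\dot\xi=\Gamma(\tau(x,\xi,\sigma)-\sigma\xi)$, $\Gamma=\Gamma^T>0$, is admissible if:
\begin{enumerate}
\item[(C1)] $u,\tau\in\mathscr C$, $u(0,\xi,\sigma)=0$, and $|\tau|\le P|x|^4$ for $|x|\le1$.
\item[(C2)] There is $z\in\mathscr C^n$ such that $m\le P|z|$, and $x$ is bounded whenever $(z,\xi)$ is bounded.
\item[(C3)] There is $c_0>0$ such that, for every $b\ge0$, (\ref{LV}) holds with some $\xi^*$ independent of $\sigma$. Here $\eta_i$ is the diffusion coefficient of $z_i$, and $V,\Xi$ are given by (\ref{V}).
\end{enumerate}
\end{definition}

The controller (\ref{law}) is admissible. Only the inequality in (C2) needs comment. If $|x|\le1$, it follows from $x=N_n^{-1}z$. Otherwise, take the least $i$ with $|\bar x_i|>1$. Then $1<|N_i^{-1}\bar z_i|\le P|z|$.

\begin{remark}\label{r2}
Unequal leakages in fixed proportions reduce to Definition \ref{adm} by rescaling $\xi$.

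For $n=1$, consider the first-step law of \cite{source}, under the assumptions of that paper, with $\phi_1(0)=0$, $f_1$ bounded and $S_1'(0)\ne0$. Replace $S_1$ by $\tilde S_1$, and let each component of $\tau$ be $x^3$ times the corresponding regressor. This controller is admissible with $z=x$. Indeed, (C1) and (C2) are immediate. For (C3), compare the two bounding estimates with the true bounds, and compare $\hat W$ with $KS_1'(0)$. For large $K$, the network term dominates all adverse terms on a fixed neighbourhood of zero. Outside it, the $\tanh$ bounds and the damping term $x^4|\phi_1|^4$ leave a remainder of at most $C(1+|x|^3)$. This is dominated by $\varepsilon^*x^3\tanh(x^3/\varepsilon_{10})$ when the comparison value $\varepsilon^*$ is large.
\end{remark}

\subsection{Time averages and localization}

From now on, Assumptions \ref{a1}--\ref{a3} hold, the controller is admissible, and $x(0)\ne0$. All bounds on time averages hold almost surely. The symbol $w$ denotes any expression of the form $P\cdot(\sigma+m^4)$.

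\begin{lemma}\label{l3}
The closed loop has a unique global solution, $x(t)$ never vanishes, and $\av{w}\le C\sigma$. In particular, $\av{P}\le C$, and $\av{|x|>a}\le C\sigma/a^4$ for $0<a\le1$.
\end{lemma}

\begin{proof}
Fix an integer $j\ge1$, take $b=4j$, and put $U=1+V$. The quadratic variation of $V$ has rate $|\sum z_i^3\eta_i|^2\le4U\Xi$. For $1\le k\le2j$, inequality (\ref{LV}) therefore gives
\begin{equation}\label{Uk}
LU^k\le kU^{k-1}\big(LV+2(k-1)\Xi\big)\le-cU^{k-1}\big(|z|^4+\Xi+\sigma U\big)+C\sigma .
\end{equation}
Here we used $2(\xi-\xi^*)^T\xi\ge|\xi-\xi^*|^2-|\xi^*|^2$ and $\sigma\le1$.

The case $k=1$ and (C2) exclude explosion. The case $k=2j$, after stopping, gives $\E\int_0^TU^{2j-1}\Xi\,\dd t=O(T)$. The martingale part of $U^j$ thus has second moment $O(T)$. By Doob's inequality and the Borel--Cantelli lemma along $T=2^i$, it is $o(T)$ almost surely. The case $k=j$ now gives $\av{U^{j-1}(|z|^4+\sigma)}\le C\sigma$. Taking $j$ large and using (C2) proves the bound on $w$.

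The coefficients of the $x$-equation are $O(|x|)$ on compact sets. Hence $\log|x|$ has bounded coefficients there and cannot reach $-\infty$ in finite time.
\end{proof}

Suppose that $J$ is smooth on $\{x\ne0\}$ and bounded below, with $|\nabla_xJ\cdot G_l|\le P$. By Lemma \ref{l3}, its martingale part has quadratic variation $O(T)$, so that part is $o(T)$. For nonnegative $Y,Y'$, It\^o's formula gives
\begin{equation}\label{test}
LJ\le Y'-Y\quad\Longrightarrow\quad\av{Y}\le\av{Y'} .
\end{equation}

Define
\[
\kappa(\xi)=g_n(0)\nabla_xu(0,\xi,0),\qquad\Lambda(\xi)=\lambda(\kappa(\xi)),\qquad\Lambda_0=\Lambda(0).
\]
The map $\kappa$ is polynomial, so $\Lambda$ is analytic. Let $H$ be smooth and homogeneous of degree $p$, or let $H=\ell$ be as in Lemma \ref{l1}(b) and $p=0$. Taylor's formula and $\Delta_i=O(|x|^2)$ give, for $0<|x|\le1$,
\begin{equation}\label{pert}
|LH-\mathcal L_{\kappa(\xi_0)}H|\le C|x|^p\big(|\kappa(\xi)-\kappa(\xi_0)|+P\cdot(|x|+\sigma)\big).
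\end{equation}

We use two smooth cutoffs with values in $[0,1]$. The function $\zeta(x)$ equals $1$ for $|x|\le\varrho/2$ and $0$ for $|x|\ge\varrho$, where $\varrho\le1$. The function $\chi(\xi)$ has compact support and equals $1$ near $\xi_0$. For $p>0$,
\begin{equation}\label{cut}
L(H\chi\zeta)=\chi\zeta\,LH+O(w).
\end{equation}
Indeed, derivatives of $\zeta$ occur only where $m\ge\varrho/2$, and derivatives of $\chi$ are multiplied by $\dot\xi=O(|x|^4+\sigma)$. For $H=e^{p\ell}$, the error bound is uniform in $0<p\le1$.

\subsection{Exponential smallness}

We first treat estimates away from the stability boundary.

\begin{lemma}\label{l4}
If $\Lambda(\xi_0)\ne0$, there are an open neighbourhood $O$ of $\xi_0$ and a constant $C$ such that, for each $\delta>0$ and all sufficiently small $\sigma$,
\[
\av{\xi\in O,\ |x|\ge e^{-\delta/\sigma}}\le C\delta .
\]
\end{lemma}

\begin{proof}
Let $\varsigma$ be the sign of $\Lambda(\xi_0)$. By Lemma \ref{l1}(b) and (\ref{pert}), we can choose $\ell$, $a>0$ and the cutoffs so that, for small $\sigma$,
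\begin{equation}\label{sign}
\varsigma L\ell\ge2a\quad\text{on the support of }\chi\zeta .
\end{equation}
Since $Le^{p\ell}=pe^{p\ell}(L\ell+O(p))$, we have $\varsigma Le^{p\ell}\ge ape^{p\ell}$ there for $0<p\le p_0$, with some $p_0\le1$. Put $J=e^{p\ell}\chi\zeta$. Applying (\ref{cut}) and (\ref{test}) to $-\varsigma J$ gives $\av{J}\le C\sigma/p$.

For $\sigma\le p_0\delta$, take $p=\sigma/\delta$. Then $J\ge c$ wherever $\chi\zeta=1$ and $|x|\ge e^{-\delta/\sigma}$. Take for $O$ the interior of $\{\chi=1\}$, and use $\av{|x|>\varrho/2}\le C\sigma\le C\delta$.
\end{proof}

The next lemma is the central step. It shows that the estimates spend little time near the boundary.

\begin{lemma}\label{l5}
Suppose that $\Lambda_0\ne0$ and $\Lambda(\xi_0)=0$. There is an open neighbourhood $O$ of $\xi_0$ with the following property. For each $\epsilon>0$ there is $\nu>0$ such that, for all sufficiently small $\sigma$,
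\[
\av{\xi\in O,\ |\Lambda(\xi)|\le\nu}\le\epsilon .
\]
\end{lemma}

\begin{proof}
The analytic function $s\mapsto\Lambda(e^{-s\Gamma}\xi_0)$ tends to $\Lambda_0\ne0$ as $s\to\infty$. Its zero at $s=0$ therefore has a finite order $j\ge1$. Fix $p\le1/(2j)$ and $H$ as in Lemma \ref{l1}(c). By (\ref{pert}), the cutoffs can be chosen so that $cH\le LH\le CH$ on the support of $\chi\zeta$ for small $\sigma$. For $J=H\chi\zeta$, formulas (\ref{cut}) and (\ref{test}) give
\begin{equation}\label{Jb}
\av{J}\le C\sigma,\qquad\av{|LJ|}\le C\sigma .
\end{equation}
Let $O$ be the ball of radius $\varrho'$ about $\xi_0$. Choose $\varrho'$ so small that $\chi=1$ on the ball of radius $2\varrho'$ and
\begin{equation}\label{nonflat}
|\partial_s^j\Lambda(e^{-s\Gamma}\xi)|\ge c\qquad(\xi\in\bar O,\ 0\le s\le\varrho').
\end{equation}

\emph{Bursts are rare.} Let $h\le\varrho'$ be small, put $a=\sqrt h$, and let $\sigma<h^{3/2}$. The constants below do not depend on $h$. Divide time into consecutive blocks of length $h/\sigma$. Call a block good if $\int J\,\dd t\le1$ and $\max J<2a$ on it, and bad otherwise.

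By (\ref{Jb}), the blocks with $\int J\,\dd t>1$ have upper density at most $Ch$. In any other bad block, $\min J\le\sigma/h<a$, so $J$ crosses $[a,2a]$. Let $N_T$ count the upcrossings completed by time $T$. Integrating the predictable indicator of the upcrossing intervals against $\dd J$ gives
\[
aN_T\le a+\int_0^T|LJ|\,\dd t+o(T),
\]
because the martingale integrand is bounded. There are at most $N_T+1$ downcrossings. By (\ref{Jb}), the bad blocks have upper density at most $Ch+Ch/a\le C\sqrt h$.

\emph{Between bursts, the estimates follow the leakage.} Put $\nu=h^{1/p}$ and
\[
\mathcal E=\{t:\ \xi(t)\in\bar O,\ |x(t)|\le\varrho/4,\ |\Lambda(\xi(t))|\le\nu\}.
\]
Consider a good block that meets $\mathcal E$, and let $t_0$ be its first point in $\mathcal E$. After $t_0$, as long as $|x|\le\varrho/2$ and $|\xi-\xi_0|\le2\varrho'$, we have $J=H$. On this part of the block,
\[
|x|^p\le C\sqrt h,\qquad
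\int|\tau|\,\dd t\le C\max|x|^{4-p}\int J\,\dd t\le Ch^{(4-p)/(2p)}\le C\nu .
\]
Variation of constants yields
\begin{equation}\label{flow}
|\xi(t_0+s/\sigma)-e^{-s\Gamma}\xi(t_0)|\le C\nu .
\end{equation}
For small $h$, these bounds imply $|x|\le\varrho/4$ and $|\xi-\xi_0|\le3\varrho'/2$. By continuity, they persist to the end of the block.

If $t_0+s/\sigma$ belongs to the block and to $\mathcal E$, then (\ref{flow}) gives $|\Lambda(e^{-s\Gamma}\xi(t_0))|\le C\nu$. By (\ref{nonflat}) and Lemma \ref{l2}, such $s$ have measure at most $C\nu^{1/j}\le Ch^2$. Thus $\mathcal E$ fills a fraction at most $Ch$ of each good block. Adding the bad blocks and the times with $|x|>\varrho/4$, we obtain
\[
\av{\xi\in O,\ |\Lambda(\xi)|\le\nu}\le C\sqrt h+C\sigma .
\]
It remains to choose $h$ small.
\end{proof}

\subsection{The sign of $\Lambda_0$}

Let $\gamma$ be the least eigenvalue of $\Gamma$.

\begin{lemma}\label{l6}
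If $\Lambda_0>0$, there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and $M\ge1$,
\[
\av{|x|\le e^{-3M/\sigma}}\le C/M,\qquad\av{m^4}\ge c\sigma .
\]
\end{lemma}

\begin{proof}
Put $a=\Lambda_0/4$, and choose $\ell$ with $\mathcal L_{\kappa(0)}\ell\ge3a$. Let $Q=|\xi|^2+|\xi|^{2N}$ with $N$ large. For small $\varrho$ and $\sigma$, (\ref{pert}) and (C1) give, for $0<|x|\le\varrho$ and all $\xi$,
\[
\ell\le0,\qquad L\ell\ge a-C_1Q,\qquad LQ\le-2\gamma\sigma Q+P|x|^4 .
\]
On this region, the function $Z=-\sigma\ell+C_1Q/(2\gamma)$ is nonnegative, has diffusion coefficients $O(\sigma)$, and satisfies
\begin{equation}\label{LZ}
LZ\le-a\sigma+P|x|^4 .
\end{equation}

Choose a smooth convex $\psi$ with $\psi=0$ on $(-\infty,M]$, $\psi'=1$ on $[2M,\infty)$ and $\psi''\le2/M$. Then $\psi'(Z)\le Z/M$ and $\psi(Z)\le Z^2/M$. Moreover, $Z|x|^4\le w$, and $Z\le P$ wherever $\nabla\zeta\ne0$. Hence
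\[
L\big(\zeta\psi(Z)\big)\le-a\sigma\zeta\psi'(Z)+w/M ,
\]
and (\ref{test}) gives $\av{\zeta\psi'(Z)}\le C/M$. For small $\sigma$, the condition $|x|\le e^{-3M/\sigma}$ implies $\zeta=1$ and $Z\ge2M$. This proves the first bound.

Since $m\ge\varrho/2$ wherever $\zeta\ne1$, (\ref{LZ}) also gives $L(\zeta Z)\le-a\sigma+Pm^4$ for all $x\ne0$. By (\ref{test}), the Cauchy--Schwarz inequality and Lemma \ref{l3},
\[
a^2\sigma^2\le\av{Pm^4}^2\le\av{P^2m^4}\av{m^4}\le C\sigma\av{m^4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l7}
If $\Lambda_0<0$ and $\sigma$ is sufficiently small, then $(x,\xi)\to0$ almost surely.
\end{lemma}

\begin{proof}
By Lemma \ref{l1}(b), some $H=e^{p\ell}$ with $0<p\le1$ satisfies $\mathcal L_{\kappa(0)}H\le-2aH$, where $a>0$. Fix $R$, independent of $\sigma$, with $\av{|\xi|>R}\le1/2$. Assumption \ref{a3} provides a polynomial map $\beta$ such that
\[
\beta(0)=0,\qquad\sum_l\beta_l(\xi)B_l=e_n\big(\kappa(0)-\kappa(\xi)\big)^T .
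\]
Put $\tilde L=L+\sum\beta_lG_l\cdot\nabla_x$. For small $\varrho$ and $\sigma$, on $\mathcal D=\{|x|\le\varrho,\ |\xi|\le R+1\}$ we have
\[
\tilde LH\le-aH,\qquad\frac{\dd}{\dd t}|\xi|\le-\gamma\sigma|\xi|+C_2H,\qquad|\beta|^2\le C_3|\xi| .
\]
Fix $K>C_3(R+1)/\gamma$.

Let $t_0$ be a finite stopping time at which $|\xi|\le R$ and $|x|\le\varrho_1$, and condition on $\mathcal F_{t_0}$. Let $T$ be the first later time at which the process leaves $\mathcal D$ or $\int_{t_0}^t|\beta|^2\dd s$ reaches $K/\sigma$. Define $\tilde{\mathbb P}$ by the density
\[
\exp\Big(\int_{t_0}^T\beta^T\dd\omega-\frac12\int_{t_0}^T|\beta|^2\dd t\Big).
\]
This density has mean $1$ and second moment at most $e^{K/\sigma}$.

Under $\tilde{\mathbb P}$, the process $H+a\int_{t_0}^tH\,\dd s$, stopped at $T$, is a nonnegative supermartingale. Choose $\varrho_1$ small, independently of $\sigma$. By the maximal inequality, with $\tilde{\mathbb P}$-probability at least $1/2$ we have $|x|\le\varrho/2$ up to $T$ and $C_2\int_{t_0}^TH\,\dd t\le1/2$. On this event,
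\[
|\xi|\le R+\tfrac12,\qquad\int_{t_0}^T|\xi|\,\dd t\le\frac{R+1}{\gamma\sigma},
\]
so $T=\infty$. The process $H$ then converges and is integrable, so $x\to0$, and consequently $\xi\to0$. The Cauchy--Schwarz inequality gives
\[
\mathbb P\big((x,\xi)\to0\mid\mathcal F_{t_0}\big)\ge\tfrac14e^{-K/\sigma}.
\]
For small $\sigma$, Lemma \ref{l3} gives $\av{|x|>\varrho_1}<1/2$. Such times $t_0$ therefore occur arbitrarily late, and L\'evy's zero--one law completes the proof.
\end{proof}

These estimates combine to give the main result.

\begin{theorem}\label{t1}
Consider (\ref{plant}) under Assumptions \ref{a1}--\ref{a3}, with the controller (\ref{law}) or any other admissible controller. There are $\sigma_0,c,C>0$ such that, for $0<\sigma\le\sigma_0$ and each initial condition with $x(0)\ne0$, the following statements hold almost surely.
\begin{enumerate}
\item[(I)] If $\Lambda_0<0$, then $x(t)\to0$ and $\xi(t)\to0$.
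\item[(II)] If $\Lambda_0>0$, then $x(t)\not\to0$, the vector $\xi(t)$ has no limit, and
\[
c\sigma\le\av{\min\{|x|,1\}^4}\le C\sigma .
\]
\item[(III)] If $\Lambda_0>0$, then for every $\epsilon>0$ there are deterministic $\delta,M,\sigma_\epsilon>0$, independent of $\sigma$ and of the initial condition, such that for $\sigma\le\sigma_\epsilon$,
\[
\liminf_{T\to\infty}\frac1T\operatorname{Leb}\big\{t\le T:\ e^{-M/\sigma}\le|x(t)|\le e^{-\delta/\sigma}\big\}\ge1-\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (I) is Lemma \ref{l7}.

For (III), choose $R$ with $\av{|\xi|>R}\le\epsilon/4$. Cover the compact set $\{|\xi|\le R,\ \Lambda=0\}$ by finitely many neighbourhoods from Lemma \ref{l5}. Let $\mathcal U$ be the intersection of their union with $\{|\Lambda|<\nu\}$. For a suitable $\nu$ and small $\sigma$, we have $\av{\xi\in\mathcal U}\le\epsilon/4$.

The compact set $\{|\xi|\le R\}\setminus\mathcal U$ is covered by finitely many neighbourhoods $O_k$ from Lemma \ref{l4}. For small $\delta$, their total contribution to $\av{|x|>e^{-\delta/\sigma}}$ is at most $\epsilon/4$. Finally, Lemma \ref{l6} gives $\av{|x|<e^{-M/\sigma}}\le\epsilon/4$ for large $M$. This proves (III).

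The moment bounds in (II) are in Lemmas \ref{l3} and \ref{l6}. Part (III) with $\epsilon=1/2$ excludes $x\to0$. Keep the constants and the cover for this $\epsilon$, and consider the event that $\xi$ converges. Its limit lies neither outside the ball nor in $\mathcal U$, since either case would give an occupation fraction of $1$. Hence $\xi$ eventually stays in some $O_k$.

Let $\ell,\varsigma,a$ be as in (\ref{sign}) for this $O_k$. Choose a smooth nondecreasing $\psi$ such that $\psi'=1$ on $[\delta/2,2M]$ and $\psi'$ has compact support in $(\delta/4,\infty)$. For small $\sigma$ and all large $t$,
\[
\varsigma L\psi(-\sigma\ell)\le-2a\sigma\psi'(-\sigma\ell)+C\sigma^2 .
\]
The pathwise argument behind (\ref{test}) gives $\av{\psi'(-\sigma\ell)}\le C\sigma$. By (III), this average is at least $1/2$. For small $\sigma$, the event therefore has probability zero.
\end{proof}

\begin{remark}
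Liouville's formula gives $n\Lambda_0\ge\operatorname{tr}(A_0+e_n\kappa(0)^T)-\frac12\sum\operatorname{tr}B_l^2$. For a fixed design (\ref{law}), cases (II) and (III) thus occur whenever $f_1'(0)$ is large enough, with the other plant data fixed.
\end{remark}

\section{Example studies}

In place of a simulation, we solve a first-order loop exactly. Consider
\begin{equation}\label{ex}
\dd x=(\theta x+u)\dd t+\phi_0x\,\dd\omega,\qquad u=-(c_1+\hat\vartheta)x,\qquad\dot{\hat\vartheta}=\gamma(x^4-\sigma\hat\vartheta),
\end{equation}
with $\gamma,\sigma>0$, $x(0)\ne0$ and $\hat\vartheta(0)>0$. Assume that $\Lambda_0=\theta-c_1-\phi_0^2/2>0$. The controller is admissible with $z=x$. For every $\sigma>0$ the solution is global by (\ref{LV}), with $x\ne0$ and $\hat\vartheta>0$.

Introduce
\[
q=\log\hat\vartheta,\qquad v=\log(\gamma x^4/\hat\vartheta),\qquad\mathcal H=4(e^q-\Lambda_0q)+e^v-\gamma\sigma v .
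\]
By It\^o's formula,
\begin{equation}\label{lang}
\dd q=\mathcal H_v\,\dd t,\qquad\dd v=-(\mathcal H_q+\mathcal H_v)\dd t+4\phi_0\,\dd\omega .
\end{equation}
This is the Lotka--Volterra model of \cite{Dimentberg} in logarithmic coordinates. The gain is the predator, and the ratio $\gamma x^4/\hat\vartheta$ is the prey. The product density below is therefore Dimentberg's.

\begin{theorem}\label{t2}
If $\phi_0\ne0$, the empirical distribution of $(\hat\vartheta,x^4)$ in (\ref{ex}) converges almost surely to the law of
\[
\big(2\phi_0^2Y_1,\ 16\phi_0^4Y_1Y_2/\gamma\big),
\]
where $Y_1,Y_2$ are independent gamma variables of unit scale and shapes $\Lambda_0/(2\phi_0^2)$ and $\gamma\sigma/(8\phi_0^2)$. Under this law, $\E x^4=\sigma\Lambda_0$, and for each $\delta>0$,
\[
\lim_{\sigma\to0}\mathbb P\big(|x|\le e^{-\delta/\sigma}\big)=\exp\Big(-\frac{\gamma\delta}{2\phi_0^2}\Big).
\]
If $\phi_0=0$, then $\hat\vartheta(t)\to\Lambda_0$ and $|x(t)|\to(\sigma\Lambda_0)^{1/4}$.
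\end{theorem}

\begin{proof}
Let $\phi_0\ne0$. The integrable function $\exp(-\mathcal H/(8\phi_0^2))$ solves the stationary Fokker--Planck equation of (\ref{lang}). Indeed, the Hamiltonian part and the damped noisy part annihilate it separately. The process does not explode, so the normalized density is invariant by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}. It factors into the stated gamma laws.

Since $\mathcal H_{vv}>0$, H\"ormander's condition holds everywhere. The process is thus strong Feller and has transition densities. The indicator of an invariant set has a continuous version, which must be constant because the invariant density is positive on the connected plane. The invariant law is therefore ergodic. Absolute continuity at time $1$ extends the ergodic theorem to every starting point.

The fourth moment follows from the means of $Y_1$ and $Y_2$. With $k=\gamma\sigma/(8\phi_0^2)$, the gamma density gives $\mathbb P(-k\log Y_2\ge y)\to e^{-y}$ for $y>0$ as $k\to0$. The law of $Y_1$ does not depend on $\sigma$. Hence $-\sigma\log|x|$ converges in law to an exponential variable with mean $2\phi_0^2/\gamma$.

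If $\phi_0=0$, then $\dot{\mathcal H}=-\mathcal H_v^2$, and $\mathcal H$ is proper. LaSalle's principle gives $e^q\to\Lambda_0$ and $e^v\to\gamma\sigma$.
\end{proof}

The last statement shows that Theorem \ref{t1}(III) can fail without noise. The effect of noise is already large at ordinary parameter values. Take $\gamma=\sigma=0.3$, the values used for $\hat\vartheta_1$ in \cite{source}, and $\phi_0=\Lambda_0=1$. The stationary law then gives
\[
(\E x^4)^{1/4}\approx0.74,\qquad\exp(\E\log|x|)\approx3\times10^{-10}.
\]
The second value follows by evaluating the digamma function at the shapes $0.5$ and $0.01125$. The state can thus appear to have converged on a linear plot, although almost surely it does not tend to zero.

\section{Conclusion}

For admissible leaky controllers under Assumptions \ref{a1}--\ref{a3}, with small leakage and $\Lambda_0\ne0$, almost sure regulation holds exactly when the loop with zero estimates already has a negative Lyapunov exponent. In the other case, the fourth-moment error is of order $\sigma^{1/4}$, while the error at a typical time is $\exp(-\Theta(1/\sigma))$. The critical case $\Lambda_0=0$, uncentred networks, and nonzero noise that violates Assumption \ref{a3} are not covered.

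\end{document}
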